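# Where the Bridge Ends: The Critical Width of Nonconvex Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan, Ma and Yan analyzed convex robust PCA by showing that its solution nearly coincides with an approximate stationary point of a factorized program, reached from the ground truth. This paper determines how wide the factors must be for the two programs to agree at *every* local minimum. Let $\delta_n$ be the relative error of the convex estimator. In their model, with their tuning, and for a ground truth as simple as the all-ones matrix, we construct outlier magnitudes under which the factorized program has a local minimum that is wrong in every entry. Over a polynomial range of noise levels, this occurs at every width up to $1/\delta_n$, modulo logarithmic factors. Conversely, any width above a constant times $1/\delta_n$ makes every second-order stationary point solve the convex program. Thus weaker noise demands wider factors. Once the noise dominates the entries of the signal, a constant width excludes such uninformative minima.

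**Keywords:** robust principal component analysis, spurious local minima, overparameterization, convex relaxation, Weingarten calculus

## 1 Introduction

Low-rank matrices often have to be estimated from data that are noisy, partly corrupted and incomplete. Robust principal component analysis [CLMW11, CSPW11] models such data as
$$M_{ij}=L^\star_{ij}+S^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega\subseteq[n]\times[n],$$
where $L^\star$ has rank $r$, $S^\star$ holds sparse outliers, and $E$ is noise.

### 1.1 A convex program and its factorized counterpart

The estimator studied by Chen, Fan, Ma and Yan [CFMY21] minimizes $\frac12\|\mathcal P_\Omega(L+S-M)\|_F^2+\lambda\|L\|_*+\tau\|S\|_1$. Eliminating $S$ leaves
$$\Phi(L)=f(L)+\lambda\|L\|_*,\qquad f(L)=\sum_{(i,j)\in\Omega}h_\tau(M_{ij}-L_{ij}).$$
Here $h_\tau$ is the Huber loss, whose derivative $\psi$ clips its argument to $[-\tau,\tau]$. The factorized program of *width* $k$ minimizes
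$$F_k(X,Y)=f(XY^\top)+\frac\lambda2\big(\|X\|_F^2+\|Y\|_F^2\big),\qquad X,Y\in\mathbb R^{n\times k}.$$

### 1.2 The gap between local and global equivalence

The bridge built in [CFMY21] is local. Its Theorem 4 concerns approximate stationary points of $F_r$ that are already entrywise close to $L^\star$, and its algorithm starts at $L^\star$. Since the convex solution has rank $r$, one might hope that local minimality could replace closeness, perhaps after widening the factors slightly.

> *How large must $k$ be for every local minimum of $F_k$ to inherit the guarantees of the convex program?*

### 1.3 Models, assumptions and notation

We work throughout in the setting of [CFMY21, Theorem 1] for square matrices.

**Assumption 1 (signal).** The rank $r$, the condition number $\sigma_{\max}/\sigma_{\min}$ and the incoherence of $L^\star=U^\star\Sigma^\star V^{\star\top}$ are $O(1)$. In particular, the rows of $U^\star$ and $V^\star$ have norm $O(n^{-1/2})$.

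**Assumption 2 (data).** Each entry is observed with probability $p$. Each observed entry is an outlier with probability $\rho$. Outliers have uniformly random signs and arbitrary deterministic magnitudes. The $E_{ij}$ are symmetric, with sub-Gaussian norm at most $\sigma$. All these random variables are independent.

**Assumption 3 (parameters).** For large constants $C_\lambda,C_\tau$, we take $\lambda=C_\lambda\sigma\sqrt{np}$ and $\tau=C_\tau\sigma\sqrt{\log n}$. For a large constant $C$ and a small constant $c\le C_\tau^{-2}$,
$$np\ge C\log^6n,\qquad \rho\le\frac c{\log n},\qquad \delta_n:=\frac{\sigma}{\sigma_{\min}}\sqrt{\frac np}\le\frac c{\sqrt{\log n}}.$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is spectral, and $\|\cdot\|_{2,\infty}$ is the largest row norm. The symbol $\circ$ is the entrywise product. Implicit constants depend only on the constants in the hypotheses, and $n$ is large. Assumption 1 gives $\|L^\star\|_\infty\asymp\sigma_{\min}/n$, so
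$$1/\delta_n\asymp\sqrt{np}\,\|L^\star\|_\infty/\sigma .$$

**Fact 1** ([CFMY21, Theorem 1]). *With probability $1-O(n^{-3})$, every minimizer $L_{\sf cvx}$ of $\Phi$ has relative error $O(\delta_n)$ in the Frobenius and spectral norms, and $O(\delta_n\sqrt{\log n})$ in $\|\cdot\|_\infty$. It lies within Frobenius distance $n^{-5}\delta_n\|L^\star\|_F$ of a matrix of rank at most $r$.*

Write $G(L)=-\nabla f(L)=\mathcal P_\Omega\psi(M-L)$. For $Z=\binom XY$, put $G=G(XY^\top)$ and $\Lambda=\begin{pmatrix}\lambda I&-G\\-G^\top&\lambda I\end{pmatrix}$. We call $Z$ a *second-order stationary point* if
$$\Lambda Z=0,\qquad \langle\dot Z,\Lambda\dot Z\rangle+\|\mathcal P_\Omega(\dot XY^\top+X\dot Y^\top)\|_F^2\ge0\quad\text{for all }\dot Z=\tbinom{\dot X}{\dot Y}.\tag{1.1}$$
Since $\psi$ is $1$-Lipschitz, every local minimizer of $F_k$ satisfies (1.1).

### 1.4 Main results

The principal result is a lower bound on the width.

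**Theorem 1.** *Suppose Assumptions 1–3 hold, $\min_{i,j}L^\star_{ij}\gtrsim\|L^\star\|_\infty$, and*
$$\sigma\le\frac{\rho^2\|L^\star\|_\infty}{\log^{25}n},\qquad r\le k\le\min\Big\{\frac{\rho^3}{\delta_n\log^{25}n},\ \frac{\rho^2np}{\log^4n}\Big\}.\tag{1.2}$$
*Then there are deterministic outlier magnitudes such that, with probability $1-O(n^{-10})$, $F_k$ has a local minimizer $(X,Y)$ with*
$$(XY^\top)_{ij}\le\tfrac23L^\star_{ij}\ \text{ for all }i,j,\qquad \|XY^\top-L^\star\|_1\ge(1-o(1))\|L^\star\|_1 .$$

The next theorem shows that the dependence on $\delta_n$ is correct.

**Theorem 2.** *Under Assumptions 1–3, the following holds with probability $1-O(n^{-3})$. For all $k\ge C/\delta_n$, every second-order stationary point of $F_k$ is a global minimizer, and $XY^\top$ minimizes $\Phi$.*

The last one shows that the noise condition in (1.2) is necessary up to logarithmic factors when $\rho\asymp1/\log n$.

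**Theorem 3.** *Suppose Assumptions 1–3 hold and $\sigma\ge4\|L^\star\|_\infty$. With probability $1-O(n^{-3})$, for all $k$, every second-order stationary point of $F_k$ obeys*
$$\|XY^\top-L^\star\|_1\lesssim\Big(\frac1{\sqrt k}+\delta_n+\frac{\|L^\star\|_\infty}{\sigma}\Big)^{1/2}\|L^\star\|_1 .$$

To interpret these results, take $\rho\asymp1/\log n$, the largest order allowed by Fact 1.

- *The critical width is the reciprocal of the statistical error.* Suppose $\|L^\star\|_\infty/\sqrt{np}\le\sigma\le c\|L^\star\|_\infty/\log^{27}n$. Every width from $r$ to $c/(\delta_n\log^{28}n)$ can fail, and every width above $C/\delta_n$ succeeds. Across this range the critical width grows from $\sqrt{np}$ to $np$, up to logarithmic factors.
- *The simplest instance is already affected.* Theorem 1 covers the all-ones matrix and, after flipping signs of rows and columns, every rank-one sign matrix. It allows $p=1$. The required width is then polynomial in $n$, although the convex solution has rank one.
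- *The outliers are oblivious.* Their magnitudes depend on $L^\star$ and on the parameters, including $k$. They are fixed before the samples, outlier locations, signs and noise are drawn. Fact 1 applies to the same data.
- *There is a jump.* When $\sigma$ is a polylogarithmic factor below $\|L^\star\|_\infty$, uninformative minima persist up to width $\sqrt{np}/\mathrm{polylog}\,n$. When $\sigma$ is a large constant times $\|L^\star\|_\infty$, a constant width excludes them.

### 1.5 A peek at the technical approach

We choose the magnitudes so that negative outliers land on a rank-$k$ *decoy* $L^\flat$, which lies below $L^\star$ and has zero row and column sums. The clean entries all pull upward with the same saturated force $\tau$. On average this force is orthogonal to the tangent space at $L^\flat$.

Two constraints then compete. Ignore logarithms, put $b=\|L^\star\|_\infty$, and build the decoy from $D\times D$ orthogonal blocks.

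- The regularizer exerts a force $\lambda k/(n\sqrt D)$ per entry. The outliers can absorb it only if it is below $\tau p$.
- The smallest nonzero singular value of the decoy is $nb/\sqrt D$. Stability against the clean entries requires it to exceed $n\tau$.

Eliminating $D$ gives $k\lesssim npb/\lambda\asymp1/\delta_n$.

The difficulty is to find a stationary point *entrywise* within $\tau$ of the decoy. A contraction argument in $\ell_\infty$ loses a factor $\sqrt D$ whenever an orthogonal block is applied. We instead draw the blocks from Haar measure and expand the stationary point in a power series. A moment computation shows that each application then costs only a polylogarithmic factor, even though the same blocks recur throughout the series.

## 2 Prior art

Ge, Jin and Zheng [GJZ17] obtained a benign landscape for noiseless robust PCA, using a different objective with explicit sparsity constraints and an incoherence penalty. For the $\ell_1$ loss, [FS20, JL22] describe global landscapes in rank one, and Gong, Lai and Ma [GLM26] describe the geometry at the true factors in general rank. Spurious minima in robust phase retrieval appear in [WDJ26]. None of these works determines a critical width.

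Sharp width thresholds are known for losses with restricted strong convexity and smoothness, through work of Zhang [Zha22], Ouyang, Pong and Yue [OPY25], and McRae and Zhang [MZ26]. Waldspurger and Waters [WW20] treat semidefinite programs. The matching counterexamples in these papers may design the loss or the cost matrix. Here the loss, the tuning and the random model are prescribed, and $f$ has no restricted strong convexity. Theorem 2 follows the approach of McRae [McR25], which combines a dual certificate with second-order conditions.

Several ingredients of Theorem 1 have precedents. Lerman and Zhang [LZ14] showed that a minority of points on a subspace can create a local minimum of a robust objective. Bounds in $\ell_\infty$ for Laplacian systems on expanders appear in [KM11]. The resolvent expansion is classical [Kat66]. The orthogonal Weingarten formula is due to Collins and Śniady [CS06], and [CM17] gives sharper bounds on it than the one used below.

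## 3 Architecture of the proof

This section proves Theorem 1, with the lemmas established in Appendices B–D. Theorems 2 and 3 are proved in Appendices E and F. Put
$$b=\min_{i,j}L^\star_{ij},\qquad q=\frac{p\rho}2,\qquad m=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad D=\Big\lceil\frac{k^2\log^3n}{\rho^2np}\Big\rceil .$$
By (1.2), $1\le D\le k$.

### 3.1 The decoy and the outliers

Split $[n]$ into classes $B_1,\dots,B_k$ of size $m$ and a remainder $B_0$. Write $a(i)$ for the class of $i$. A block $B_a\times B_{a'}$ is *main* if $a,a'\ge1$, a *strip* if exactly one index is $0$, and the *corner* otherwise.

Let $\theta=m/|B_0|\le1/k$. Define $N\in\mathbb R^{n\times k}$ to have $i$th row $e_{a(i)}^\top$ for $i\notin B_0$, and $-\theta\mathbf 1^\top$ for $i\in B_0$. Then $N^\top\mathbf 1=0$ and $N^\top N=m(I+\theta\mathbf 1\mathbf 1^\top)$.

Split $[k]$ into groups with sizes in $[D,2D)$, and let $R$ be the projector that averages within groups. Let $O$ be block diagonal, with one independent block per group. Each block annihilates constants and is Haar orthogonal on their orthogonal complement. Set
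$$L^\flat=-\frac{kb}2\,N(R+c_DO)N^\top,\qquad c_D=\frac1{C_1\sqrt{D\log n}} .$$

By concentration on the sphere, $\|O\|_\infty\lesssim\sqrt{(\log n)/D}$ with probability $1-O(n^{-10})$. On this event, for a large constant $C_1$, the matrix $R+c_DO$ is nonnegative, with unit row and column sums. Hence $L^\flat$ is nonpositive off the strips and equals $\theta kb/2$ on them. Thus
$$L^\flat_{ij}\le b/2\ \text{ for all }i,j,\qquad \mathbf 1^\top L^\flat\mathbf 1=0.\tag{3.1}$$

With $R_1=\mathbf 1\mathbf 1^\top/k$, define
$$P_1=\frac{NR_1N^\top}{m(1+\theta k)},\quad P_2=\frac{N(R-R_1)N^\top}m,\quad P_3=\frac{N(I-R)N^\top}m,\quad \Gamma=\frac{NON^\top}m .$$
The $P_l$ are mutually orthogonal projectors, their sum $P$ projects onto the range of $N$, and $\Gamma\Gamma^\top=\Gamma^\top\Gamma=P_3$. Moreover,
$$L^\flat=-(s_1P_1+s_2P_2+s_3\Gamma),\qquad s_2=\frac{kbm}2,\quad s_1=(1+\theta k)s_2,\quad s_3=c_Ds_2 .$$
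So $L^\flat$ has rank $k$ and polar factor $Q^\flat=-(P_1+P_2+\Gamma)$. Its tangent space $T=\{H:(I-P)H(I-P)=0\}$ does not depend on $O$.

Since $s_3\asymp nb/\sqrt{D\log n}$, condition (1.2) yields two small parameters:
$$\varepsilon:=\frac{n\tau}{\rho^2s_3}\lesssim\frac{\sigma\log n}{\rho^2b}+\frac{k\delta_n\log^{5/2}n}{\rho^3}\lesssim\log^{-22.5}n,\qquad \gamma:=\frac\lambda{\tau qm\sqrt D}\lesssim\log^{-2}n.\tag{3.2}$$

Next, draw independent symmetric variables $\zeta_{ij}\in\{0,\pm1\}$. The probability of $0$ is $1$ on main blocks, $\vartheta=c_0/\log n$ on strips, and $0$ on the corner, where $c_0$ is a small constant. An outlier at $(i,j)$ receives the magnitude
$$L^\star_{ij}-L^\flat_{ij}-\tfrac b4\zeta_{ij}\ \ge\ \tfrac b4 .$$
We fix $(O,\zeta)$ at the end of the proof.

A negative outlier has $M_{ij}=L^\flat_{ij}+E_{ij}+\frac b4\zeta_{ij}$. Call it an *anchor* if $\zeta_{ij}=0$, and let $\Omega_0$ be the set of anchors. Define $G_0$ to equal

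- $\psi(E_{ij})$ at anchors,
- $\tau\zeta_{ij}$ at the other negative outliers,
- $\tau$ at the other observed entries, and $0$ elsewhere.

Neither $G_0$ nor $\Omega_0$ depends on $O$. If $\|E\|_\infty\le\tau/4$ and (3.1) holds, then, since $\tau=o(b)$,
$$G(L^\flat+\Delta)=G_0-\mathcal P_{\Omega_0}\Delta\qquad\text{whenever }\|\Delta\|_\infty\le\tau/2.\tag{3.3}$$

### 3.2 The linearized problem

Let $\mathcal M=\mathcal P_{T^\perp}+q^{-1}\mathcal P_T\mathcal P_{\Omega_0}$.

**Lemma 1.** *There is an event $\mathcal E$, independent of $O$ and of probability $1-O(n^{-10})$, on which the following hold.*

1. *$\|E\|_\infty\le\tau/4$ and $\|\mathcal P_TG_0\|_\infty\lesssim\tau\sqrt{(p\log n)/m}$.*
2. *In each row and column of each block, the numbers of observations and of anchors are within a factor $2$ of their means.*
3. *$\|\mathcal MH\|_\infty\lesssim\|H\|_\infty\lesssim\log n\,\|\mathcal MH\|_\infty$ for all $H$.*
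4. *$\|\mathcal P_{\Omega_0}H\|_F^2\gtrsim(q/\log n)\|H\|_F^2$ for all $H\in T$.*

### 3.3 Constructing an approximate stationary point

We describe polynomials in $O$ by rooted trees whose nodes output arrays. There are two kinds of nodes.

- A *gate* is a multilinear map $y_u=\sum_v g(u;v_1,\dots,v_j)\,x^1_{v_1}\cdots x^j_{v_j}$ whose coefficients do not depend on $O$. Its *cost* is $\max_u\sum_v|g(u;v)|$. Leaves are gates with $j=0$, that is, constant arrays.
- A *rotation* applies $O$ or $O^\top$ along one index of its input.

The cost of a tree is the product of the costs of its gates. We identify a tree with the array output by its root.

**Lemma 2.** *Let $y$ be an entry of a tree with cost $\mathfrak c$ and at most $t$ rotations, where $t\ge1$. For every even $e\ge2$,*
$$(\mathbb E_O\,y^e)^{1/e}\le\mathfrak c\,(5t^2e^2)^t .$$

This bound does not involve $D$. It gives the entrywise control in the next lemma.

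**Lemma 3.** *With probability $1-O(n^{-10})$, there is a rank-$k$ matrix $\hat L$, with polar factor $\hat Q$ and tangent space $\hat T$, such that*
$$\|\hat L-L^\flat\|_\infty=o(\tau),\qquad \|\mathcal P_{\hat T}G(\hat L)-\lambda\hat Q\|_F\le2n^{-10}\tau .$$

### 3.4 Proof of Theorem 1

**Step 1: injectivity on $\hat T$.** Let $U$ be an orthonormal basis of the range of $P$. The column space of $\hat L$ is spanned by $\hat L(L^\flat)^+U=U+U'$, where $\|U'\|_{2,\infty}\le\sqrt n\,\tau/s_3$ and hence $\|U'\|\le\varepsilon$. Its row space is spanned by a matrix $U+V'$ with the same bounds.

Every $H\in\hat T$ can therefore be written as $(U+U')A^\top+B(U+V')^\top$ with $U^\top B=0$. Put $H_0=UA^\top+BU^\top\in T$, so that $\|H_0\|_F^2=\|A\|_F^2+\|B\|_F^2$. Each row and column has at most $2qn$ anchors, which gives
$$\|H-H_0\|_F\le2\varepsilon\|H_0\|_F,\qquad \|\mathcal P_{\Omega_0}(H-H_0)\|_F\lesssim\varepsilon\sqrt q\,\|H_0\|_F .$$
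By (3.2), Lemma 1(4) also holds on $\hat T$.

**Step 2: quadratic growth.** Let $L=\hat L+H$ have rank at most $k$, with $\|H\|_F\le\tau/4$. We have $\sigma_k(\hat L)\ge s_3/2$. In the singular bases of $\hat L$, the rank constraint forces $H_{22}=H_{21}(\hat\Sigma+H_{11})^{-1}H_{12}$. Hence
$$\|\mathcal P_{\hat T^\perp}H\|_*\lesssim\|H\|_F^2/s_3\le(\varepsilon/n)\|H\|_F .$$
Together with Step 1, this gives $\|\mathcal P_{\Omega_0}H\|_F^2\gtrsim(q/\log n)\|H\|_F^2$.

By (3.3), $f$ is quadratic on this ball, with Hessian $\mathcal P_{\Omega_0}$. Also $\|G(\hat L)\|\le2\tau np$. Convexity of the nuclear norm and Lemma 3 yield
$$\Phi(L)-\Phi(\hat L)\ge\langle\lambda\hat Q-G(\hat L),H\rangle+\tfrac12\|\mathcal P_{\Omega_0}H\|_F^2\ge\Big(\frac{cq}{\log n}-C\varepsilon q\Big)\|H\|_F^2-2n^{-10}\tau\|H\|_F .$$

**Step 3: conclusion.** The right side is positive when $\|H\|_F=\tau/4$. So a minimizer $L$ of $\Phi$ over this compact set is a local minimizer among matrices of rank at most $k$.

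We always have $F_k(X,Y)\ge\Phi(XY^\top)$, with equality when $X^\top X=Y^\top Y$. A balanced factorization of $L$ is therefore a local minimizer of $F_k$.

Since $\|L-L^\flat\|_\infty\le\tau/2=o(b)$, (3.1) gives $L_{ij}\le2b/3$ and
$$\|L-L^\star\|_1\ge\mathbf 1^\top(L^\star-L)\mathbf 1=(1-o(1))\|L^\star\|_1 .$$
All of this holds with probability $1-O(n^{-10})$ jointly over $(O,\zeta)$ and the data. By Fubini's theorem, some fixed $(O,\zeta)$ satisfying (3.1) achieves the same probability over the data. ∎

## 4 Discussion

The equivalence in [CFMY21] becomes global at width $1/\delta_n$, and in general no earlier, up to logarithmic factors. Several questions remain open. The logarithmic exponents in Theorem 1 are large and have not been optimized. For $\sigma<\|L^\star\|_\infty/\sqrt{np}$, our lower bound stops growing at $np/\mathrm{polylog}\,n$, and we do not claim a matching upper bound there. Theorem 3 controls the error of every local minimum, but does not show that it equals the convex solution. Finally, our results concern the existence of local minima, and say nothing about whether a randomly initialized algorithm reaches them.

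## A Preliminaries

We use the following bound of Bandeira and van Handel [BvH16]. Suppose an $n\times n$ matrix $W$ has independent centered entries, with variances at most $v$ and magnitudes at most $B$. Then
$$\mathbb P\big(\|W\|\ge C\sqrt{nv}+t\big)\le2n\,e^{-ct^2/B^2}.\tag{A.1}$$

The matrix $G^\star=G(L^\star)$ has independent symmetric entries, bounded by $\tau$, with variance $O(p\sigma^2+p\rho\tau^2)=O(p\sigma^2)$. Hence, with probability $1-O(n^{-10})$,
$$\|G^\star\|\le\lambda/200,\qquad\|1_\Omega-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt{np},\qquad\|E\|_\infty\le\tau/4.\tag{A.2}$$
With the same probability, every row and column has at most $2np$ observations and $O(np\rho+\log n)$ outliers. We call an entry *clean* if it is observed and is not an outlier.

Let $Z$ satisfy (1.1), let $Z'\in\mathbb R^{2n\times r}$, and let $w\in\mathbb R^k$ be a unit vector. Insert $\dot Z=zw^\top$ in (1.1) and sum over the columns $z$ of $Z'$. The bound on the observations per row and column gives
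$$-\langle\Lambda,Z'Z'^\top\rangle\le4np\,\|Z'\|_{2,\infty}^2\|Zw\|_2^2.\tag{A.3}$$

## B Proof of Lemma 1

**The event.** The entries of $G_0$ are independent and bounded by $\tau$. They have common mean $(p-q)\tau$ and variance at most $p\tau^2$. Also $\mathcal P_T(\mathbf 1\mathbf 1^\top)=0$, and $\mathcal P_T(e_ie_j^\top)$ has squared Frobenius norm and largest entry $O(1/m)$. So part 1 follows from Bernstein's inequality and (A.2). Part 2 follows from Chernoff's bound, because $\vartheta qm\gtrsim\log^3n$.

View the anchors of a main block as a bipartite graph on $2m$ vertices. A vertex set $V$ with $|V|\le m$ separates at least $m|V|/2$ row–column pairs. The probability that fewer than $qm|V|/4$ anchors leave $V$ is at most $e^{-qm|V|/16}$. By a union bound, we may include in $\mathcal E$ that this happens for no such $V$ in any main block.

**A Laplacian estimate.** We claim that on each of these graphs
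$$\max_u\Big|\sum_{v\sim u}(z_u-z_v)\Big|\le qm\xi\quad\Longrightarrow\quad\max z-\min z\lesssim\xi\log n.\tag{B.1}$$
We may take $\xi>0$. Let $V_t=\{u:z_u>t\}$, and suppose $1\le|V_t|\le m$. Summing the hypothesis over $V_t$ shows that the drops $z_u-z_v$ along the edges leaving $V_t$ total at most $qm\xi|V_t|$. So at least $qm|V_t|/8$ of these edges have drop below $8\xi$.

Degrees are at most $2qm$, whence $|V_{t-8\xi}|\ge\frac{17}{16}|V_t|$. Thus $\max z$ exceeds a median by $O(\xi\log n)$. Applying this to $-z$ proves (B.1).

**Part 3.** The absolute row sums of $P$ are $O(1)$. With part 2, this shows that $\mathcal P_T$ and $q^{-1}\mathcal P_T\mathcal P_{\Omega_0}$ are bounded in $\|\cdot\|_\infty$, which gives the first inequality.

For the second, first let $H\in T$ and $\Xi=\mathcal MH$. Then $(\mathcal P_{\Omega_0}H)N=q\,\Xi N$, whose entries are at most $2qm\|\Xi\|_\infty$ in magnitude. The same holds for the transpose.

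On a main block, $H$ has the form $H_{ij}=z_i-z_j$. The strips contribute at most $2\vartheta qm\|H\|_\infty$ to each entry of $(\mathcal P_{\Omega_0}H)N$. By (B.1), the largest magnitude of $H$ on main blocks satisfies
$$h_{\rm main}\lesssim\log n\,\big(\|\Xi\|_\infty+\vartheta\|H\|_\infty\big).$$

Next, $x^\top Hy=0$ whenever $N^\top x=N^\top y=0$. For $i\in B_0$, take $x=e_i+\theta\sum_{a\ge1}e_{i_a}$ with arbitrary $i_a\in B_a$. Taking $y=e_j-e_{j'}$ with $j,j'\in B_{a'}$, $a'\ge1$, gives $|H_{ij}-H_{ij'}|\le2h_{\rm main}$.

Row $i$ has no anchors in the corner and at least $\vartheta qm/2$ in $B_{a'}$. The average of $H$ over the latter thus has magnitude at most $4\|\Xi\|_\infty/\vartheta$. Arguing in the same way for columns, all strip entries are bounded by $4\|\Xi\|_\infty/\vartheta+2h_{\rm main}$.

Taking $y$ of the same form as $x$ bounds the corner entries by three times the largest other entry. Altogether,
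$$\|H\|_\infty\le C(\log n+\vartheta^{-1})\|\Xi\|_\infty+Cc_0\|H\|_\infty ,$$
and the last term is absorbed for small $c_0$.

For general $H$, we have $\mathcal P_{T^\perp}H=\mathcal P_{T^\perp}\mathcal MH$. Hence both $\mathcal P_{T^\perp}H$ and $\mathcal M\mathcal P_TH=\mathcal MH-\mathcal M\mathcal P_{T^\perp}H$ are $O(\|\mathcal MH\|_\infty)$ entrywise. Now apply the previous case to $\mathcal P_TH$.

**Part 4.** On $T$, the operator $\mathcal M=q^{-1}\mathcal P_T\mathcal P_{\Omega_0}\mathcal P_T$ is positive semidefinite. Part 3, applied to an eigenvector, shows that every eigenvalue is $\gtrsim1/\log n$. ∎

## C Proof of Lemma 2

We may assume there are exactly $t$ rotations. Then $y^e$ is the output of a tree with cost $\mathfrak c^e$ and $2u=te$ rotations. The rows and columns of $O$ have $\ell_1$ norm at most $\sqrt{2D}$. If $D\le4u^2+1$, this is at most $2te$, and the claim is deterministic. Assume $D-1>4u^2$.

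**Step 1: moments of $O$.** For a Haar matrix $\tilde O\in O(d)$, the Weingarten formula [CS06] states that
$$\mathbb E\prod_{s=1}^{2u}\tilde O_{i_sj_s}=\sum_{\pi,\pi'}\mathrm{Wg}_d(\pi,\pi')\prod_{\{s,s'\}\in\pi}1\{i_s=i_{s'}\}\prod_{\{s,s'\}\in\pi'}1\{j_s=j_{s'}\}.$$
Here $\pi,\pi'$ range over pairings of $[2u]$. The matrix $\mathrm{Wg}_d$ is the inverse of $(d^{\,\mathrm{cyc}(\pi,\pi')})$, where $\mathrm{cyc}$ counts the cycles of $\pi\cup\pi'$. Odd moments vanish.

The quantity $\mathrm{dist}=u-\mathrm{cyc}$ is the graph distance in which one move re-pairs two pairs. So at most $u^{2l}$ pairings lie at distance $l$ from a given one. For $d\ge4u^2$, the norm
$$A\mapsto\max_\pi\sum_{\pi'}|A(\pi,\pi')|\,(d/4u^2)^{\mathrm{dist}(\pi,\pi')}$$
is submultiplicative. In this norm, $(d^{-\mathrm{dist}})$ is within $\sum_{l\ge1}4^{-l}=1/3$ of the identity. A Neumann series gives
$$|\mathrm{Wg}_d(\pi,\pi')|\le\tfrac32d^{-u}(4u^2/d)^{\mathrm{dist}}\le(8u^2)^ud^{-2u+\mathrm{cyc}} .$$

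Apply this to each independent block of $O$. Restricting to the complement of the constants replaces the indicators by entries of $K=I-R$. We obtain
$$\Big|\mathbb E\prod_{s=1}^{2u}O_{i_sj_s}\Big|\le(8u^2)^u\sum_{\pi,\pi'}(D-1)^{-2u+\mathrm{cyc}}\prod_{\pi}|K_{i_si_{s'}}|\prod_{\pi'}|K_{j_sj_{s'}}|.\tag{C.1}$$
The entries of $|K|$ are at most $1$, and its row sums are at most $2$.

**Step 2: summing over the tree.** Expand $y^e$ over all indices and apply (C.1). For rotation $s$, one of $i_s,j_s$ is its output index, which is supplied by its parent. The other is its input index, which ranges over the same group.

Fix $\pi,\pi'$, and order the nodes so that parents precede children. In each cycle of $\pi\cup\pi'$, mark the last rotation. Both of its partners are earlier nodes. Keep the factor of $|K|$ that joins its input index to an index of an earlier node, and bound all other factors of $|K|$ by $1$.

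Now sum over the input indices of the nodes in reverse order. A gate contributes at most its cost, a marked rotation at most $2$, and an unmarked rotation at most $2D$. The total is at most $\mathfrak c^e\,2^{\mathrm{cyc}}(2D)^{2u-\mathrm{cyc}}$, which cancels the power of $D$ in (C.1).

There are at most $(2u)^{2u}$ pairs $(\pi,\pi')$. Therefore
$$\mathbb E\,y^e\le\mathfrak c^e(8u^2)^u3^{2u}(2u)^{2u}\le\mathfrak c^e(5t^2e^2)^{te}.\qquad∎$$

## D Proof of Lemma 3

Condition on all randomness other than $O$, and assume that $\mathcal E$ holds.

**Step 1: a fixed-point equation.** Let $\mathcal S$ keep the top $k$ singular triples of a matrix and reduce their singular values by $\lambda/q$. Define
$$W(\Delta)=\Delta+q^{-1}(G_0-\mathcal P_{\Omega_0}\Delta).$$
In view of (3.3), we seek $\Delta$ with $L^\flat+\Delta\approx\mathcal S(L^\flat+W(\Delta))$. For real or complex $\Delta$ with $\|\Delta\|_\infty\le\tau$, bounding row and column sums gives $\|W(\Delta)\|\lesssim n\tau/\rho\le\varepsilon s_3$. Likewise $\lambda/q\lesssim n\tau/\rho$.

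We claim that for $\|W\|\le cs_3$,
$$\mathcal S(L^\flat+W)=L^\flat-\frac\lambda qQ^\flat+\mathcal P_TW+\sum_{h\ge1}\mathcal R_h(W),\tag{D.1}$$
where $\mathcal R_h(W)$ is a sum of at most $C^h$ monomials
$$\chi\,A_0W_1A_1\cdots W_jA_j.\tag{D.2}$$
Each $W_l$ is $W$ or $W^\top$. Each $A_l$ lies in $\{I,P_1,P_2,P_3,\Gamma,\Gamma^\top\}$, and not all of them equal $I$. The scalar $\chi$ is deterministic, and either

- $j=h+1$ and $|\chi|\le(C/s_3)^h$, or
- $j=h$ and $|\chi|\le(\lambda/q)(C/s_3)^h$.

To see this, write $\bar H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$. Then $\mathcal S(L^\flat+W)$ is the upper right block of
$$\frac1{2\pi i}\oint\Big(z-\frac\lambda q\operatorname{sign}\operatorname{Re}z\Big)(z-\bar L^\flat-\bar W)^{-1}dz,$$
where the contour bounds the union of the discs of radius $s_3/2$ around $\pm s_1,\pm s_2,\pm s_3$.

Expand in powers of $\bar W$ and insert the spectral projectors of $\bar L^\flat$. Their blocks are linear combinations of the listed matrices, and $I$ occurs only for the eigenvalue $0$. The coefficients are integrals against $\prod_{l=0}^j(z-\nu_l)^{-1}$, with $\nu_l\in\{0,\pm s_1,\pm s_2,\pm s_3\}$. They vanish when all $\nu_l=0$.

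For the term $z$, orders $0$ and $1$ give $L^\flat+\mathcal P_TW$. For $j\ge2$ the residues sum to zero. So, up to sign, we may integrate over $|z|=s_3/2$, which gives the bound $(2/s_3)^{j-1}$. For the sign term, order $0$ gives $Q^\flat$, and the length of the contour gives the bound $6(2/s_3)^j$. This proves the claim.

By (D.1), the fixed-point equation is the case $z=1$ of
$$\Delta(z)=\Delta_0+\sum_{h\ge1}z^h\mathcal M^{-1}\mathcal R_h\big(W(\Delta(z))\big),\qquad\Delta_0=q^{-1}\mathcal M^{-1}(\mathcal P_TG_0-\lambda Q^\flat).\tag{D.3}$$
This defines a formal power series $\Delta(z)=\sum_{\ell\ge0}z^\ell\Delta_\ell$.

**Step 2: the constant term.** Put $\hat\Gamma=m\sqrt D\,\Gamma$. Its entries are $\sqrt D\,O_{a(i)a(j)}$ on main blocks and $0$ elsewhere.

Lemma 1, (1.2), (3.2) and $\|P_1+P_2\|_\infty\lesssim1/(mD)$ show that $\Delta_0/\tau-\gamma\mathcal M^{-1}\hat\Gamma$ is $o(1)$ entrywise. This difference does not depend on $O$. On the event $\|O\|_\infty\lesssim\sqrt{(\log n)/D}$ we also have $\gamma\|\mathcal M^{-1}\hat\Gamma\|_\infty\lesssim\gamma\log^{3/2}n=o(1)$. So $\|\Delta_0\|_\infty=o(\tau)$ on that event.

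We also need to express $\mathcal M^{-1}\hat\Gamma$ through trees. On each main block $B_a\times B_{a'}$, choose $\Psi_{ij}=x_{ia'}+y_{ja}$ so that the sum of $\Psi$ over the anchors of each row and column is $qm$. This is a Laplacian system on a connected graph whose right side sums to zero, so it is solvable. By (B.1), we may take $|x_{ia'}|,|y_{ja}|\lesssim\log n$. Set $\Psi=0$ on the other blocks.

Define $n\times k$ matrices, zero on $B_0$, by $\alpha_{ia'}=\sqrt D\,O_{a(i)a'}x_{ia'}$ and $\alpha'_{ja}=\sqrt D\,O_{a\,a(j)}y_{ja}$. Then
$$\alpha N^\top+N\alpha'^\top=\Psi\circ\hat\Gamma+H_{\rm s}\in T .$$
Here $H_{\rm s}$ is supported on the strips, with entries $-\theta\sum_{a'}\alpha_{ia'}$ and $-\theta\sum_a\alpha'_{ja}$. It is a sum of two trees, each with one rotation and cost $O(\theta\sqrt D\log n)=O(\log n)$.

The matrix $q^{-1}\mathcal P_{\Omega_0}(\Psi\circ\hat\Gamma)-\hat\Gamma$ has zero row and column sums in every block, so $\mathcal P_T$ annihilates it. Since $\hat\Gamma\in T$, we get $\mathcal M(\Psi\circ\hat\Gamma)=\hat\Gamma-\mathcal P_{T^\perp}H_{\rm s}$. As $\mathcal M^{-1}$ is a gate of cost $O(\log n)$,
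$$\Delta_0/\tau=\gamma\Psi\circ\hat\Gamma+\big(\text{trees of total cost }O(1),\text{ each with at most one rotation}\big),\tag{D.4}$$
where $\|\gamma\Psi\|_\infty\le1$.

**Step 3: monomials are trees.** Call a matrix $w$ a *mask* if it does not depend on $O$, and $|w|$ has average $O(1)$ along each row and column of each block. We have
$$W(\Delta)=\frac\tau\rho\Big(w_0+w_1\circ\frac\Delta\tau\Big),\qquad w_0=\frac{2G_0}{p\tau},\qquad w_1=\rho\mathbf 1\mathbf 1^\top-\frac2p1_{\Omega_0},$$
and $w_0,w_1$ are masks by Lemma 1(2).

We show inductively that $\Delta_\ell/\tau$ is a sum of trees for $\ell\ge1$. By (D.4) and the induction hypothesis, each factor $W_l$ in (D.2) expands into $\tau/\rho$ times factors of two kinds, up to transposition:

- *ordinary* factors $w\circ H'$, with $w$ a mask and $H'$ a tree;
- *special* factors $w\circ\hat\Gamma$, with $w$ a mask.

Let $H,H'$ be trees, and let $A\ne I$ be one of the matrices allowed in (D.2). Each product below is a tree, as is its mirror image. The table bounds the factor by which its cost exceeds the product of the costs of the trees it contains.

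| Product | Cost factor |
|---|---|
| (i) $AH$ or $A(w\circ H')$ | $C$ |
| (ii) $(w\circ H')H$ | $Cn$ |
| (iii) $(w\circ\hat\Gamma)H$ | $Cn/\sqrt D$ |
| (iv) $A(w\circ\hat\Gamma)$ | $C\sqrt D$ |
| (v) $A(w\circ\hat\Gamma)(w'\circ H')$ | $Cn/\sqrt D$ |

For (i), write $A=NA'N^\top/m$. The averaging by $N^\top/m$, combined with the mask, is a gate of cost $O(1)$. The matrix $A'$ is a rotation or a gate of cost $O(1)$, and $N$ is a gate of cost $1$. Item (ii) is a single gate. Item (iv) follows from (i), because rotating the identity matrix exhibits $\hat\Gamma$ as a tree of cost $\sqrt D$.

For (iii), rows in $B_0$ vanish, and the other entries are
$$\sqrt D\sum_{a'}O_{a(i)a'}\sum_{j\in B_{a'}}w_{ij}H_{jl}.$$
The inner sum is a gate of cost $O(m)$ with output indices $(i,a',l)$. Rotate along $a'$, and then select the coordinate $a(i)$. The cost factor is $O(m\sqrt D)$, and $m\sqrt D\le n/\sqrt D$ because $D\le k$.

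For (v), the $(a,l)$ entry of $m^{-1}N^\top(w\circ\hat\Gamma)(w'\circ H')$ is
$$\sqrt D\sum_{a'}O_{aa'}\sum_{j\in B_{a'}}\Big(\frac1m\sum_{i\in B_a}w_{ij}\Big)w'_{jl}H'_{jl},$$
which is handled in the same way. In every case, each $A$ and each special factor adds at most one rotation.

Now build a monomial with $j\ge2$ factors by starting at a factor adjacent to some $A_l\ne I$ and multiplying outward. The total cost factor is at most $C^jn^{j-1}$, as one of the following cases applies.

- If an ordinary factor is adjacent to some $A_l\neq I$, start with (i).
- Otherwise, if there are at least two special factors, start with (iv). Its loss of $\sqrt D$ is recovered by (iii).
- Otherwise, the only special factor is at an end, and only its outer neighbor differs from $I$. Start with (v).

If $j=1$, the cost factor is at most $C\sqrt D$. In this case $\chi$ contains $\lambda/q$, and $\lambda\sqrt D/q\lesssim n\tau/\rho$ because $D\le np$.

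Including $\chi$ and the powers of $\tau/\rho$, every term of $\tau^{-1}\mathcal R_h$ is therefore a tree with cost factor at most $\rho^{-1}(Cn\tau/(\rho s_3))^h\le(C\varepsilon)^h$.

**Step 4: bounding the coefficients.** A monomial of $\mathcal R_h$ gains at most $h+2$ rotations from the $A_l$, and at most $h+1$ from its inputs of order $0$. By induction, the trees of $\Delta_\ell$ have at most $5\ell$ rotations.

Their total cost is at most $(\varepsilon\log n)^\ell$ times the coefficient of $x^\ell$ in the solution of
$$g(x)=C+\sum_{h\ge1}(Cx)^hg(x)^{h+1}.$$
This solution is analytic near $0$ by the implicit function theorem. So the total cost is at most $(C\varepsilon\log n)^\ell$.

Let $\ell_0=\lceil30\log n\rceil$ and $e=2\lceil\log n\rceil$. By Lemma 2 and (3.2), for $1\le\ell\le\ell_0$, each entry of $\Delta_\ell/\tau$ has $L^e$ norm at most
$$(C\varepsilon\log^{21}n)^\ell\le(\log n)^{-\ell}.$$
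Markov's inequality and a union bound give, with probability $1-O(n^{-10})$,
$$\|\Delta_\ell\|_\infty\le\tau(\log n)^{-\ell/2}\qquad(1\le\ell\le\ell_0).$$

**Step 5: truncation.** The polynomial $\hat\Delta(z)=\sum_{\ell\le\ell_0}z^\ell\Delta_\ell$ satisfies $\|\hat\Delta(z)\|_\infty=o(\tau)$ for $|z|\le2$. On this disc the residual
$$\mathcal D(z)=\mathcal M\big(\Delta_0-\hat\Delta(z)\big)+\sum_{h\ge1}z^h\mathcal R_h\big(W(\hat\Delta(z))\big)$$
is analytic, since the series converges in spectral norm by Step 1. Its Frobenius norm is at most $n^3\tau$. By (D.3), it vanishes to order at least $\ell_0+1$ at the origin. The Schwarz lemma gives $\|\mathcal D(1)\|_F\le n^{-10}\tau$.

Put $\hat\Delta=\hat\Delta(1)$ and $\hat L=\mathcal S(L^\flat+W(\hat\Delta))$, which has rank $k$. By (D.1), $\hat L=L^\flat+\hat\Delta+\mathcal D(1)$. This proves the first claim of the lemma.

By the definition of $\mathcal S$, the projection of $L^\flat+W(\hat\Delta)-\hat L$ onto $\hat T$ is $(\lambda/q)\hat Q$. By (3.3), the matrix being projected equals $q^{-1}G(L^\flat+\hat\Delta)-\mathcal D(1)$. The second claim follows because $G$ is $1$-Lipschitz. ∎

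## E Proof of Theorem 2

**Step 1: the convex solution.** Let $L^\circ$ minimize $\Phi$, and put $G^\circ=G(L^\circ)$ and $\Delta=L^\circ-L^\star$. Fact 1 gives $\|\Delta\|_\infty\lesssim\sigma\sqrt{(\log n)/(np)}=o(\tau)$. Hence
$$G^\circ=G^\star-\mathcal P_\Omega\Delta+\Xi,$$
where $\Xi$ is supported on the outliers and $|\Xi_{ij}|\le|\Delta_{ij}|$. Bounding row and column sums gives $\|\Xi\|\lesssim(np\rho+\log n)\|\Delta\|_\infty=o(\lambda)$.

Up to a Frobenius error $O(\sigma n^{-4})$, the matrix $\Delta$ has rank at most $2r$. Choose a basis of maximal volume among the rows of this low-rank matrix. By Cramer's rule, it equals $\sum_{l\le2r}x_ly_l^\top$ with $\|x_l\|_\infty\le1$ and $\|y_l\|_\infty\lesssim\sigma\sqrt{(\log n)/(np)}$. So (A.2) gives $\|\mathcal P_\Omega\Delta-p\Delta\|\lesssim\sigma\sqrt{\log n}=o(\lambda)$. Altogether,
$$\|pL^\circ+G^\circ-pL^\star\|\le\lambda/2 .$$

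Let $L^\circ=U^\circ\Sigma^\circ V^{\circ\top}$. Optimality gives $G^\circ=\lambda U^\circ V^{\circ\top}+G_\perp$, with $U^{\circ\top}G_\perp=0$ and $G_\perp V^\circ=0$. By Weyl's inequality, $pL^\circ+G^\circ$ has at most $r$ singular values above $\lambda/2$. Also $\sigma_r(L^\circ)\ge\sigma_{\min}/2$ by Fact 1. Hence $L^\circ$ has rank exactly $r$, and $\|G_\perp\|\le\lambda/2$.

Put $Z^\circ=\binom{U^\circ}{V^\circ}(\Sigma^\circ)^{1/2}$. Let $\Pi$ project onto its range, and let $\Lambda^\circ$ be the associated matrix in (1.1). Then
$$\Lambda^\circ Z^\circ=0,\qquad\Lambda^\circ\succeq\frac\lambda2(I-\Pi),\qquad\|Z^\circ\|_{2,\infty}^2\le\frac{n\|L^\circ\|_\infty^2}{\sigma_r(L^\circ)}\lesssim\frac{\sigma_{\min}}n .$$

**Step 2: comparison.** Let $Z$ satisfy (1.1), and put $L=XY^\top$ and $Z_\perp=(I-\Pi)Z$. Since $\psi$ is monotone and $1$-Lipschitz,
$$2\|G-G^\circ\|_F^2\le2\langle G^\circ-G,L-L^\circ\rangle=-\langle\Lambda^\circ,ZZ^\top\rangle-\langle\Lambda,Z^\circ Z^{\circ\top}\rangle .$$

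The kernel of $\Pi Z$ has dimension at least $k-r$. It therefore contains a unit vector $w$ with $\|Zw\|_2^2\le\|Z_\perp\|_F^2/(k-r)$. By (A.3),
$$2\|G-G^\circ\|_F^2\le\Big(-\frac\lambda2+\frac{Cp\sigma_{\min}}{k-r}\Big)\|Z_\perp\|_F^2 .$$
As $p\sigma_{\min}/\lambda\asymp1/\delta_n$, the right side is nonpositive for $k\ge C/\delta_n$. Thus $G=G^\circ$, and $\|G\|\le\lambda$.

Finally, $\Lambda Z=0$ gives $\langle G,L\rangle=\frac\lambda2\|Z\|_F^2\ge\lambda\|L\|_*$, so equality holds. Hence $G\in\lambda\,\partial\|L\|_*$, and $F_k(X,Y)=\Phi(L)=\min\Phi\le\min F_k$. ∎

## F Proof of Theorem 3

Put $\beta=\|L^\star\|_\infty\le\sigma/4$ and $\eta=k^{-1/2}+\delta_n+\beta/\sigma$. Let $\varphi(x)=\min\{x^2,\sigma|x|\}$ and $\varphi(H)=\sum_{i,j}\varphi(H_{ij})$. The quantity $(\psi(a)-\psi(a-x))x$ is always nonnegative, and it is at least $\varphi(x)$ when $|a|\le\tau/2$.

**Step 1: concentration.** By symmetry of the noise and outliers, $\|\mathbb EG(0)\|_\infty\le p\beta$. By (A.1), $\|G(0)-\mathbb EG(0)\|\le\lambda/200$ with probability $1-O(n^{-10})$. We claim that, with the same probability,
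$$\sum_{\rm clean}\varphi(H_{ij})\ge\frac p2\varphi(H)-\frac\lambda{200}\|H\|_*\qquad\text{whenever }\|H\|_*\le2n^2\sigma.\tag{F.1}$$

The function $\varphi$ is $2\sigma$-Lipschitz. Consider the supremum of the deviation of the left side from its mean over $\|H\|_*\le t$. Symmetrization and the contraction principle [LT91, Theorem 4.12] bound its $L^e$ norm by $C\sigma t$ times the $L^e$ norm of $\|\xi\circ1_{\rm clean}\|$, where $\xi$ has independent random signs. For $e=\lceil11\log n\rceil$, the latter is $O(\sqrt{np})$ by (A.1).

Markov's inequality at dyadic radii $t\in[\sigma,4n^2\sigma]$ now proves (F.1) for large $C_\lambda$. The case $\|H\|_*\le\sigma$ is trivial.

**Step 2: a bound on any set of rows.** Let $Z$ satisfy (1.1), and put $L=XY^\top$. The equations $GY=\lambda X$ and $G^\top X=\lambda Y$ imply $X^\top X=Y^\top Y$. So $\nu:=\|L\|_*=\|X\|_F^2=\|Y\|_F^2$.

Monotonicity gives $\langle G^\star-G,L-L^\star\rangle\ge0$, whence $\lambda\nu/2\le2\tau\|L^\star\|_1$. Thus $\nu\le n^2\sigma$, and (F.1) applies to the matrices below.

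For $I\subseteq[n]$, let $L_I$ and $X_I$ keep only the rows in $I$. Then $\langle G,L_I\rangle=\lambda\|X_I\|_F^2$. Bounding $\langle G(0)-G,L_I\rangle$ from below by (F.1) gives
$$\lambda\|X_I\|_F^2+\frac p2\varphi(L_I)\le p\beta\|L_I\|_1+\frac{\lambda\nu}{100}.$$
Since $\beta|x|\le\varphi(x)/4+\beta^2$,
$$\lambda\|X_I\|_F^2+\frac p4\varphi(L_I)\le|I|\,np\beta^2+\frac{\lambda\nu}{100}.\tag{F.2}$$
The same holds for sets of columns.

**Step 3: the nuclear norm.** Let $I_t=\{i:\|X_{i,\cdot}\|_2^2>t\}$ and $t_0=100np\beta^2/\lambda$. As $|I_{t_0}|\le\nu/t_0$, (F.2) gives $\|X_{I_{t_0}}\|_F^2\le\nu/50$. The same holds for $Y$. Deleting these heavy rows of $X$ and $Y$ leaves a product $L'$ with $\|L'\|_*\ge\nu/2$.

Every remaining entry satisfies
$$L_{ij}^2\le\varphi(L_{ij})\Big(1+\frac{\|X_{i,\cdot}\|_2^2+\|Y_{j,\cdot}\|_2^2}\sigma\Big),\qquad\|X_{i,\cdot}\|_2^2=\int_0^{t_0}1\{i\in I_t\}\,dt .$$
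By (F.2), $\int_0^{t_0}\varphi(L_{I_t})\,dt\le8n\beta^2\nu$, and similarly for columns. Using (F.2) also with $I=[n]$, we obtain
$$\frac{\nu^2}{4k}\le\|L'\|_F^2\lesssim n^2\beta^2+\nu\Big(\frac\lambda p+\frac{n\beta^2}\sigma\Big).$$
Since $\lambda/p\asymp\delta_nn\beta$, this yields $\nu/k\lesssim n\beta\eta$.

**Step 4: the second-order condition.** Some unit vector $w$ has $\|Zw\|_2^2\le2\nu/k$. Apply (A.3) with $Z'=\binom{U^\star}{V^\star}(\Sigma^\star)^{1/2}$, for which $\|Z'\|_{2,\infty}^2\lesssim\beta$. This gives
$$\langle G,L^\star\rangle\le\lambda\|L^\star\|_*+Cpn^2\beta^2\eta\lesssim pn^2\beta^2\eta .$$
For $\Delta=L-L^\star$, (F.1) and (A.2) then give
$$\frac p2\varphi(\Delta)\le\langle G^\star-G,\Delta\rangle+\frac\lambda{200}\|\Delta\|_*\le\frac\lambda{100}\big(\nu+\|L^\star\|_*\big)-\lambda\nu+\langle G,L^\star\rangle\lesssim pn^2\beta^2\eta .$$
Hence $\|\Delta\|_1\le n\sqrt{\varphi(\Delta)}+\varphi(\Delta)/\sigma\lesssim n^2\beta\sqrt\eta$. The theorem follows because $\|L^\star\|_1\ge\|L^\star\|_F^2/\beta\gtrsim n^2\beta$. ∎
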